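# A Short Proof of the Secret-Key Capacity Formula for Degraded Compound Sources With Finitely Many Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two terminals want to agree on a secret key by observing a memoryless source and using one public message. The source distribution is known only to lie in a given family. Tavangaran, Boche, and Schaefer determined the optimal key rate for degraded families on finite alphabets, with unconstrained communication, arbitrarily many states, and finitely many marginals at the transmitter. We give a short proof of this theorem, with deterministic protocols and strong secrecy as in the original. The protocol is one random labelling of the transmitter's sequences, analyzed by counting collisions. The marginal state is never identified, and the family is never approximated by a finite one. A separate subsection recovers the other two theorems of their paper.

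## I. Introduction

A key that is secret in the information-theoretic sense stays secret whatever computing power the eavesdropper has. Maurer [1] and Ahlswede and Csiszár [2] showed how to obtain such a Secret Key (SK) from correlated observations and public discussion when the source distribution is known.

For a compound source, one protocol must serve a whole family of distributions. The main result of Tavangaran, Boche, and Schaefer [3, Theorem 3] gives the SK capacity of a degraded, possibly infinite, family with finitely many marginals at the transmitter. Their proof first treats finite families, using a hypothesis test, a random codebook with typicality encoding, and an extractor lemma. It then approximates the infinite family by finite ones and transfers secrecy through a continuity bound for $n$-letter mutual information.

Infinite families with a communication constraint were studied later in [4]. Boche and Janßen [5] allowed quantum side information, using compound channel codes, matrix concentration, and successive approximations. Watanabe, Matsuura, and Takagi [6] recently gave a simpler quantum construction for a known transmitter marginal, based on a universal correlation test, position-based decoding, and convex splitting. In the classical setting, Muramatsu and Miyake [7] gave a universal protocol with a fixed message rate between $H(X|Y)$ and $H(X|Z)$. With several marginals, that condition need not reach capacity (see Section III).

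In this work, the coding argument for [3, Theorem 3] is reduced to one union bound and one use of Jensen's inequality. Two observations make this possible.

- The number of message values can be determined by a continuous function of the transmitter's empirical distribution. No state estimate then has to be formed or sent.
- Given the joint type, the observations have a uniform distribution that does not depend on the state. There are only polynomially many types, so one code serves all relevant types, however large the family is.

The ingredients are known, and the contribution is the short route through them. Binning a source into a message and a key is the classical approach to SK generation, and decoding by empirical conditional entropy is standard [8]. Type-dependent binning rates appear in variable-rate Slepian–Wolf coding [9]. The closest precedents for the second observation are Hayashi and Matsumoto [10], who select a universal wiretap code by a union bound over conditional types, and Tyagi and Watanabe [11], who reveal the joint type to the eavesdropper before hashing with a public seed. Our collision estimate is the uniform case of the one by Bennett, Brassard, Crépeau, and Maurer [12]. The converse is the classical bound of [1], [2], applied as in [3]. All of these steps are proved below. Beyond basic entropy inequalities, we quote only the textbook facts in Lemma 1.

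Section II gives the model and Section III the results. The complete proof of the main theorem is in Subsections IV-A to IV-C. Subsection IV-D, which that proof does not use, derives the other two theorems of [3]. Section V concludes.

*Notation:* All alphabets are finite and logarithms are to base 2. The set of distributions on $\mathcal X$ is $\mathcal P(\mathcal X)$, and $\|\cdot\|_\infty$ is the maximum norm. The size of the range of a function $f$ is $\|f\|$. Subscripts, as in $H_Q(X|Y)$, indicate the underlying distribution. Sequences are written $\mathbf x,\mathbf y,\mathbf z$. The type (empirical distribution) of $\mathbf x$ is $P_{\mathbf x}$, and $H(\mathbf x|\mathbf y)$ is the conditional entropy of the joint type of $(\mathbf x,\mathbf y)$.

## II. SK Generation Model

We use the model of [3].

**Definition 1.** A compound source is a family $\mathfrak S=\{P_s\}_{s\in\mathcal S}$ of distributions on $\mathcal X\times\mathcal Y\times\mathcal Z$. In state $s$, Alice, Bob, and Eve observe the respective components $X^n,Y^n,Z^n$ of $n$ independent samples from $P_s$. The distinct $X$-marginals are denoted by $p_{\hat s}$, $\hat s\in\hat{\mathcal S}$. The set of states with marginal $p_{\hat s}$ is $\mathcal I(\hat s)$. For $s\in\mathcal I(\hat s)$, a single sample is written $(X_{\hat s},Y_s,Z_s)$.

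**Definition 2.** In a protocol, Alice publishes $M=f_{\rm c}(X^n)$ and computes a key $K_{\rm A}\in\mathcal K$ from $X^n$. Bob computes $K_{\rm B}\in\mathcal K$ from $(Y^n,M)$. All three maps are deterministic and independent of the state.

Uniformity and secrecy of the key are measured together.

**Definition 3.** The security index of $K_{\rm A}$ against $V$ is
$$S(K_{\rm A}|V):=\log|\mathcal K|-H(K_{\rm A})+I(K_{\rm A};V)=\log|\mathcal K|-H(K_{\rm A}|V).$$

This index lies in $[0,\log|\mathcal K|]$, and it cannot decrease when more information is added to $V$.

**Definition 4.** A rate $R\ge0$ is achievable under the constraint $\Gamma\in(0,\infty]$ if, for every $\delta>0$ and all large $n$, some protocol satisfies
$$\tfrac1n\log\|f_{\rm c}\|<\Gamma+\delta,\qquad R<\tfrac1n\log|\mathcal K|+\delta,$$
and, in every state,
$$\Pr(K_{\rm A}\ne K_{\rm B})<\delta,\qquad S(K_{\rm A}|Z^n,M)<\delta. \tag{1}$$
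The supremum of these rates is $C_{\rm sk}(\mathfrak S,\Gamma)$. We write $C_{\rm sk}(\mathfrak S)$ when $\Gamma=\infty$.

**Definition 5.** The source is degraded if $X_{\hat s}-Y_r-Z_t$ for all $\hat s$ and all $r,t\in\mathcal I(\hat s)$. That is, there is a Markov chain $X-Y-Z$ in which $(X,Y)$ is distributed as in state $r$ and $(X,Z)$ as in state $t$.

## III. SK Capacity Results

The first result provides a protocol that depends on the family only through a message-rate function $\alpha$, a key rate $R$, and a margin $\epsilon$.

**Theorem 1.** *Let $\alpha:\mathcal P(\mathcal X)\to[0,\infty)$ be continuous, $R\ge0$, and $\epsilon>0$. There is $c>0$ such that, for all large $n$, some protocol with $|\mathcal K|=\lceil2^{nR}\rceil$ and $\|f_{\rm c}\|\le\lceil2^{n\max\alpha}\rceil$ satisfies*
$$\Pr(K_{\rm A}\ne K_{\rm B})+S(K_{\rm A}|Z^n,M)\le2^{-cn}$$
*simultaneously for all source distributions $P$ with*
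$$H_P(X|Y)+2\epsilon\le\alpha(P_X)\le H_P(X|Z)-R-2\epsilon. \tag{2}$$

*Proof sketch:* Each sequence $\mathbf x$ receives a random message label at rate $\alpha(P_{\mathbf x})$ and a random key label. Bob has far fewer candidates than there are messages, so he finds $\mathbf x$. Even when told the joint type, Eve has far more equally likely candidates than there are label pairs, so the pair looks uniform to her.

Choosing $\alpha$ by interpolation gives the direct part of the main theorem.

**Theorem 2** (main theorem, [3, Theorem 3])**.** *Let $\mathfrak S$ be degraded, with $\mathcal S$ arbitrary and $\hat{\mathcal S}$ finite. Then*
$$C_{\rm sk}(\mathfrak S)=\min_{\hat s\in\hat{\mathcal S}}\Big\{\inf_{r\in\mathcal I(\hat s)}I(X_{\hat s};Y_r)-\sup_{t\in\mathcal I(\hat s)}I(X_{\hat s};Z_t)\Big\}. \tag{3}$$

A constant $\alpha$ would not suffice. Let $X$ be a pair of bits, let $Y$ be the first bit, and let $Z$ be constant. The first bit is uniform. The second is zero in one state, and independent and uniform in the other. Then (3) equals 1. The intervals $[H(X|Y),H(X|Z)]$ are $[0,1]$ and $[1,2]$, so no constant satisfies (2) in both states.

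The last result contains [3, Theorems 1 and 2], which assume that $\mathcal S$ is finite; see [4] for earlier work on infinite $\mathcal S$. Put
$$F(\mathfrak S,\Gamma):=\min_{\hat s}\,\sup_{U,V}\Big\{\inf_sI(V;Y_s|U)-\sup_sI(V;Z_s|U)\Big\}. \tag{4}$$
Here $s$ ranges over $\mathcal I(\hat s)$. The pair $(U,V)$ is produced from $X_{\hat s}$ by a channel, subject to $U-V-X_{\hat s}-Y_sZ_s$ and
$$\sup_sI(U;X_{\hat s}|Y_s)+\sup_sI(V;X_{\hat s}|U,Y_s)<\Gamma. \tag{5}$$
Let $\mathfrak S^\ell$ be the source whose letters are blocks of $\ell$ samples.

**Theorem 3.** *If $\hat{\mathcal S}$ is finite, then, whether or not $\mathfrak S$ is degraded,*
$$C_{\rm sk}(\mathfrak S,\Gamma)\ge F(\mathfrak S,\Gamma)\qquad\text{and}\qquad C_{\rm sk}(\mathfrak S)=\lim_{\ell\to\infty}\tfrac1\ell F(\mathfrak S^\ell,\infty).$$

## IV. Proofs

### A. Preliminaries

Let $D:=|\mathcal X||\mathcal Y||\mathcal Z|$ and $L:=(n+1)^D$. Parts a) and b) below are the basic counting bounds for types [8, Lemmas 2.2 and 2.5]. Part c) is Hoeffding's inequality [13], applied to each of the $D$ letter frequencies.

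**Lemma 1.**

*a) There are at most $L$ joint types of length $n$.*

*b) Given $(\mathbf x,\mathbf z)$, the number of $\mathbf x'$ such that $(\mathbf x',\mathbf z)$ has the same type as $(\mathbf x,\mathbf z)$ lies between $L^{-1}2^{nH(\mathbf x|\mathbf z)}$ and $2^{nH(\mathbf x|\mathbf z)}$. The same holds with $\mathbf y$ in place of $\mathbf z$.*

*c) The joint type $T$ of $n$ independent samples from $P$ satisfies $\Pr(\|T-P\|_\infty>\eta)\le2D{\rm e}^{-2n\eta^2}$ for all $\eta>0$.*

### B. Random Coding and Security Lemma

Fix $\alpha,R,\epsilon$ as in Theorem 1, and let $k:=\lceil2^{nR}\rceil$. Call a joint type $Q$ on $\mathcal X\times\mathcal Y\times\mathcal Z$ *good* if
$$H_Q(X|Y)+\epsilon\le\alpha(Q_X)\le H_Q(X|Z)-R-\epsilon. \tag{6}$$

The protocol is specified by giving each $\mathbf x\in\mathcal X^n$ two labels,
$$f_{\rm c}(\mathbf x)\in\{1,\dots,m(\mathbf x)\},\qquad\kappa(\mathbf x)\in\{1,\dots,k\},\qquad\text{where } m(\mathbf x):=\lceil2^{n\alpha(P_{\mathbf x})}\rceil.$$
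Alice sends $M=f_{\rm c}(X^n)$ and keeps $K_{\rm A}=\kappa(X^n)$. On observing $\mathbf y$, Bob forms the list
$$\mathcal L(\mathbf y):=\{\mathbf x:H(\mathbf x|\mathbf y)+\epsilon\le\alpha(P_{\mathbf x})\}.$$
He takes $\hat X^n$ to be its first member with message label $M$, or a fixed sequence if there is none. His key is $K_{\rm B}=\kappa(\hat X^n)$.

For a joint type $Q$, let
$$\Delta(Q):=\Pr(\hat X^n\ne X^n)+S(K_{\rm A}|Z^n,M),$$
evaluated when $(X^n,Y^n,Z^n)$ is uniform on the triples of type $Q$. Always $0\le\Delta(Q)\le1+\log k$.

**Lemma 2.** *For every $n$, some labelling satisfies $\Delta(Q)\le7L^22^{-n\epsilon}$ for all good types $Q$.*

*Proof.* Choose all labels independently and uniformly from their ranges. Fix a good type $Q$.

*Reliability.* Let $(\mathbf x,\mathbf y,\mathbf z)$ have type $Q$. By (6), $\mathbf x\in\mathcal L(\mathbf y)$. Bob therefore errs only if another member of the list has the same message label as $\mathbf x$. The probability of this is at most
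$$\sum_{\mathbf x'\in\mathcal L(\mathbf y)}\frac1{m(\mathbf x')}\le2^{-n\epsilon}\sum_{\mathbf x'\in\mathcal X^n}2^{-nH(\mathbf x'|\mathbf y)}\le L2^{-n\epsilon}.$$
The last step holds because, by Lemma 1b, each joint type of $(\mathbf x',\mathbf y)$ contributes at most 1 to the sum.

*Secrecy.* Condition on $Z^n=\mathbf z$. Then $X^n$ is uniform on the set $\mathcal A$ of those $\mathbf x$ for which $(\mathbf x,\mathbf z)$ has type $Q_{XZ}$. Indeed, the coordinate permutations fixing $\mathbf z$ preserve the distribution and act transitively on $\mathcal A$. All members of $\mathcal A$ have type $Q_X$, so $m(\mathbf x)$ has a common value $m$ on $\mathcal A$. With $N:=|\mathcal A|$, Lemma 1b and (6) give
$$\frac{mk}N\le\frac{4\cdot2^{n(\alpha(Q_X)+R)}}{L^{-1}2^{nH_Q(X|Z)}}\le4L2^{-n\epsilon}.$$

Let $\nu(\mathbf x)$ count the members of $\mathcal A$, including $\mathbf x$, that share both labels with $\mathbf x$. Since $M$ takes at most $m$ values,
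$$\log k-H(K_{\rm A}|M,Z^n=\mathbf z)\le\log(mk)-H(M,K_{\rm A}|Z^n=\mathbf z)=\frac1N\sum_{\mathbf x\in\mathcal A}\log\frac{mk\,\nu(\mathbf x)}N.$$
The mean of $\nu(\mathbf x)$ over the labelling is $1+(N-1)/(mk)$. By Jensen's inequality, the mean of the right side is at most
$$\log\Big(1+\frac{mk}N\Big)\le\frac32\cdot\frac{mk}N\le6L2^{-n\epsilon}.$$
Averaging over $\mathbf z$ gives the same bound for the mean security index.

Thus $\Delta(Q)$ has mean at most $7L2^{-n\epsilon}$. There are at most $L$ good types, so some labelling has $\sum_{Q\text{ good}}\Delta(Q)\le7L^22^{-n\epsilon}$. All terms are nonnegative, and the lemma follows. ∎

### C. Proof of Main Results

*Proof of Theorem 1.* Use the labelling from Lemma 2. The three expressions in (2) are uniformly continuous functions of $P$ on the compact simplex. Hence there is $\eta>0$, independent of $n$ and $P$, such that every type within distance $\eta$ of a distribution $P$ satisfying (2) is good.

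Let the source have such a distribution $P$, and let $T$ be the joint type of $(X^n,Y^n,Z^n)$. Given $T=Q$, the observations are uniform on the triples of type $Q$. Revealing $T$ to Eve cannot decrease the security index. Therefore, by Lemmas 2 and 1c,
$$\Pr(K_{\rm A}\ne K_{\rm B})+S(K_{\rm A}|Z^n,M)\le\mathbb E\,\Delta(T)\le7L^22^{-n\epsilon}+(1+\log k)\,2D{\rm e}^{-2n\eta^2}.$$
The right side does not depend on $P$. It decays exponentially, since $L$ is polynomial in $n$ and $\log k\le nR+1$. ∎

*Proof of Theorem 2.* Denote the right side of (3) by $C$.

*Converse.* Fix $\hat s$ and $r,t\in\mathcal I(\hat s)$, and take $n$ independent copies of the chain $X-Y-Z$ from Definition 5. Consider a protocol satisfying (1). Secrecy in state $t$ and Fano's inequality in state $r$ give
$$(1-\delta)\log|\mathcal K|-1-\delta\le H(K_{\rm A}|M,Z^n)-H(K_{\rm A}|M,Y^n). \tag{7}$$
Since $(K_{\rm A},M)$ is a function of $X^n$, the right side is at most
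$$I(K_{\rm A};Y^n|M,Z^n)\le I(X^n;Y^n|Z^n)=n\big[I(X_{\hat s};Y_r)-I(X_{\hat s};Z_t)\big].$$
The equality uses the Markov property, and it also shows that $C\ge0$. Divide by $n$, let $n\to\infty$ and then $\delta\to0$, and take the infimum over $\hat s,r,t$. This gives $C_{\rm sk}(\mathfrak S)\le C$.

*Achievability.* A constant key achieves rate zero, so assume $C>0$. Fix $0<\epsilon<C/4$ and put $a_{\hat s}:=\sup_{r\in\mathcal I(\hat s)}H(X_{\hat s}|Y_r)$. By the definition of $C$,
$$H(X_{\hat s}|Y_s)\le a_{\hat s}\le H(X_{\hat s}|Z_s)-C\qquad\text{for all }s\in\mathcal I(\hat s).$$
There are finitely many marginals, so for some $d>0$ any two are at distance at least $d$. The continuous function
$$\alpha(p):=2\epsilon+\sum_{\hat s}a_{\hat s}\max\{0,\,1-\|p-p_{\hat s}\|_\infty/d\}$$
has $\alpha(p_{\hat s})=a_{\hat s}+2\epsilon$. Hence every $P_s$ satisfies (2) with $R=C-4\epsilon$. This rate is achievable by Theorem 1, and $\epsilon$ can be arbitrarily small. ∎

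This completes the proof of the main theorem.

### D. The Rate-Limited and Multi-Letter Results

To obtain Theorem 3, we quantize blocks of the source and apply Theorem 1 to the quantized blocks. Hashing many independent blocks in this way follows the idea of Maurer and Wolf [14]. The quantizer comes from the usual covering argument for types [8].

**Lemma 3.** *Fix $P_{UVX}$ and a finite alphabet $\mathcal W$. For each $\ell$ there are functions $A\in\mathcal U^\ell$ and $B\in\mathcal V^\ell$ of the i.i.d. block $X^\ell$ with the following property. If $W^\ell$ is obtained from $X^\ell$ through a memoryless channel into $\mathcal W$, then, uniformly in the channel,*
$$H(A|W^\ell)=\ell I(U;X|W)+o(\ell),\qquad H(B|A,W^\ell)=\ell I(V;X|U,W)+o(\ell),$$
*where $UV-X-W$.*

*Proof.* For each type $p$ on $\mathcal X$, round $pP_{UV|X}$ to a joint type $Q$ of length $\ell$ with $Q_X=p$, changing each entry by at most $1/\ell$. Fix $\mathbf x$ of type $p$. By Lemma 1b, a uniformly drawn $\mathbf u$ of type $Q_U$ has joint type $Q_{UX}$ with $\mathbf x$ with probability at least $q=2^{-\ell I_Q(U;X)-O(\log\ell)}$. So $\lceil\ell|\mathcal X|/q\rceil$ independent draws all fail with probability less than $|\mathcal X|^{-\ell}$. Some list of this size therefore serves every $\mathbf x$ of type $p$.

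For each listed $\mathbf u$, repeat the argument with $\mathbf v$ drawn uniformly subject to $(\mathbf u,\mathbf v)$ having type $Q_{UV}$. This gives a list of $2^{\ell I_Q(V;X|U)+O(\log\ell)}$ sequences that completes every $(\mathbf u,\mathbf x)$ of type $Q_{UX}$ to a triple of type $Q$.

Assign such a pair $(\mathbf u,\mathbf v)$ to each $\mathbf x$, and let $(A,B)$ be the pair assigned to $X^\ell$. The joint type of $(A,B,X^\ell)$ takes polynomially many values and tends to $P_{UVX}$ in probability. The list sizes thus give
$$H(A)\le\ell I(U;X)+o(\ell),\qquad H(A,B)\le\ell I(UV;X)+o(\ell).$$

For an independent uniform index $J$, the law of $(A_J,B_J,X_J)$ is the expected joint type, and $W_J$ depends on this triple only through $X_J$. Hence the law of $(A_J,B_J,X_J,W_J)$ tends to that of $(U,V,X,W)$, uniformly in the channel. Subadditivity, concavity, and continuity of conditional entropy give
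$$H(W^\ell|A)\le\ell H(W|U)+o(\ell),\qquad H(X^\ell|A,W^\ell)\le\ell H(X|U,W)+o(\ell).$$
Consequently,
$$\begin{aligned}
H(A|W^\ell)&=H(A)+H(W^\ell|A)-\ell H(W)\le\ell I(U;X|W)+o(\ell),\\
H(A|W^\ell)&=\ell H(X|W)-H(X^\ell|A,W^\ell)\ge\ell I(U;X|W)-o(\ell).
\end{aligned}$$
The same argument applies with $(A,B)$ and $(U,V)$ in place of $A$ and $U$. Subtracting the two results gives the second claim. ∎

We also need the reliability half of Theorem 1 alone. Omit the key, the secrecy estimate, and the right-hand inequalities of (2) and (6) from its proof. What remains is the classical universal Slepian–Wolf code: at a constant message rate $\alpha$, Bob recovers $X^n$ with vanishing error, uniformly over all $P$ with $H_P(X|Y)+2\epsilon\le\alpha$.

*Proof of Theorem 3.* For the first claim it suffices to achieve every $R$ with $0<R<F(\mathfrak S,\Gamma)$. For each $\hat s$, choose $U,V$ satisfying (5) for which the braces in (4) exceed $R$. Apply Lemma 3, and note that $I(V;X|U,W)=I(V;X|U)-I(V;W|U)$. For one large $\ell$ and every $\hat s$, with $s$ ranging over $\mathcal I(\hat s)$,
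$$\begin{aligned}
\sup_sH(A|Y_s^\ell)+\sup_sH(B|A,Y_s^\ell)&<\ell\Gamma,\\
\inf_sH(B|A,Z_s^\ell)-\sup_sH(B|A,Y_s^\ell)&>\ell R.
\end{aligned}$$

Suppose first that $\hat s$ is known, and take many blocks. Alice conveys the values of $A$ by the Slepian–Wolf code, at a rate just above $\sup_sH(A|Y_s^\ell)$ per block. Then apply Theorem 1 to the source with components $B$, $(A,Y_s^\ell)$, and $(A,Z_s^\ell)$. Use key rate $\ell R$ and a constant $\alpha$ just above $\sup_sH(B|A,Y_s^\ell)$. The first message is a function of the values of $A$, which have been given to Eve, so it causes no further leakage. The total message rate per original sample is below $\Gamma$.

If $\hat s$ is unknown, Alice announces the marginal nearest to the type of her first $\lceil\sqrt n\rceil$ samples. The terminals run the corresponding protocol on the remaining complete blocks, which are independent of those samples. The key size is the same for every announcement. By Lemma 1c, the announcement is wrong with probability ${\rm e}^{-\Omega(\sqrt n)}$, uniformly in the state. This adds at most $(1+\log|\mathcal K|){\rm e}^{-\Omega(\sqrt n)}=o(1)$ to the sum of error probability and security index. The limiting rates are unchanged, so the first claim follows.

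Applied to $\mathfrak S^\ell$, the first claim gives $C_{\rm sk}(\mathfrak S)\ge F(\mathfrak S^\ell,\infty)/\ell$ for every $\ell$. Conversely, take a protocol satisfying (1), and put $U=M$ and $V=(M,K_{\rm A})$. Inequality (7) does not use degradedness. Its right side equals $I(V;Y_r^n|U)-I(V;Z_t^n|U)$, because $H(K_{\rm A}|M)$ is the same in states $r$ and $t$. Hence
$$F(\mathfrak S^n,\infty)\ge(1-\delta)\log|\mathcal K|-1-\delta,$$
and so $C_{\rm sk}(\mathfrak S)\le\liminf_nF(\mathfrak S^n,\infty)/n$. The limit therefore exists and equals $C_{\rm sk}(\mathfrak S)$. ∎

## V. Conclusion

The SK capacity of a degraded compound source with finitely many transmitter marginals is achieved by one labelling of Alice's sequences. Conditioning on the joint type removes the state from the analysis, so finite and infinite families have the same proof. In the main theorem, finiteness of the set of marginals serves only to interpolate the message rate, and degradedness is needed only for the converse. Adding a quantizer gives the rate-limited lower bound and the multi-letter formula of [3].
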